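# Robust Multi-Agent Bandits with Short-Lived Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a $K$-armed bandit played by a population in which every agent leaves after $L$ pulls. Each newcomer hears from $d$ earlier agents, all but one of whom may be malicious. Existing gossip algorithms identify malicious neighbors over a long horizon and block them, which short-lived agents cannot do. An agent who ignores all advice has worst-case regret $\Theta(\min\{L,\sqrt{KL}\})$.

We show that the optimal long-run regret per agent is $\min\{L,\sqrt{dL\log^3K}\}$, up to a factor $O(\log^{3/2}(d\log K))$, whenever $K$ exceeds a fixed power of $d$. The upper bound holds on any network with a long enough chain of honest agents. It replaces blocking with a public random rule for breaking near-ties, and each agent transmits only $O(\log L)$ arm indices. The lower bound holds for all algorithms, even with unlimited messages. It comes from an attack that makes an unbroken line of honest agents forget every good arm. Finally, algorithms that have no shared randomness and treat arm labels symmetrically suffer regret $\Omega(\min\{L,K^{1/25}\sqrt L\})$.

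## 1 Introduction

In a multi-agent bandit, agents facing the same arms share what they learn, so that none of them has to explore every arm. We ask how much of this benefit survives when some agents are malicious and no honest agent stays for long. Both applications that motivate the work of Vial, Shakkottai, and Srikant [18, 19] can have this feature.

**Example 1.** A review site outlives its users. Each user tries a limited number of restaurants after reading a few reviews, some of which are spam, and then leaves a review for later users.

**Example 2.** In a long-running distributed service, every server is eventually compromised and later restored. A restored server cannot trust its stored statistics or its record of which neighbors behaved well.

### 1.1 Robust multi-agent bandits with permanent agents

The gossip algorithms of [4, 15, 17] divide the arms among $n$ cooperative agents, who exchange arm recommendations. The best of them have regret $O((K/n)\log(T)/\Delta)$ as the horizon $T$ grows, where $\Delta$ is the gap between the two best arms.

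Malicious agents were added to this model in [18], for the complete graph, and in [19], for any connected and undirected honest subgraph. In the latter setting, an agent with $d_{\rm mal}$ malicious neighbors has regret
$$O\big((d_{\rm mal}+K/n)\log(T)/\Delta\big),$$
plus a term that does not grow with $T$. Thus malicious agents do long-term harm only to their neighbors.

These guarantees require longevity. The additive term in [19] includes $(K/\Delta)^2$, one honest agent must hold the best arm permanently, and blocking relies on repeated contact.

### 1.2 Objective and challenges

Our goal is to find the best achievable regret when the system runs forever but each agent makes only $L$ pulls. If everyone is honest, agents can pass along the state of a single bandit algorithm, and the average regret per agent tends to zero.

With malicious agents, a newcomer can still test each recommendation. However, it cannot resolve differences much smaller than $1/\sqrt L$, so it may pass on a slightly worse arm than its honest predecessor did. The same can happen to its successor, and the losses can accumulate. Forwarding every recommendation does not obviously help, because the number of candidate histories grows exponentially.

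The question is whether some algorithm can stop this decay. It is suggested by the bad instance of [19, Section 4], where a ladder of nearly tied arms on a line defeats one particular blocking rule. We will see that for short-lived agents, such ladders limit every algorithm.

### 1.3 Our contributions

**Regret upper bound:** We give an algorithm with regret $O(\sqrt{(d+K/n)L\log^3K})$ (Theorem 3). Here $n$ is a lower bound on the number of honest agents who can reach the given agent through honest intermediaries, including those who left long ago. In the long run the term $K/n$ therefore disappears. No honest majority is needed.

**Regret lower bound:** On a line of honest agents, every algorithm has long-run regret at least of order $\min\{L,\sqrt{dL\log^3K}\}$, up to a factor $\log^{3/2}(d\log K)$ (Theorem 1). For fixed $d$, the lifetime needed to sustain a given accuracy is thus $(\log K)^{3+o(1)}$. The harm is also not local: it lasts for polynomially many generations after the last malicious message.

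**The role of a shared convention:** Our algorithm uses a random seed that everyone knows, including the adversary. Seedless algorithms that treat the arms symmetrically have regret polynomial in $K$, until it becomes linear in $L$ (Theorem 2).

**Forgetting despite verification:** Both lower bounds follow from one attack, which is our main analytical contribution. It lowers the apparent mean of a good arm in small steps and hides each step among changes to many other arms.

### 1.4 Other related work

Dishonest agents in a fixed population are also studied in [3, 21]. Bandits with arriving and departing agents are studied in [20], where the difficulty is heterogeneous rewards. Learning from randomly garbled chains of messages is studied in [10], and faults that move between nodes go back to [16]. We know of no earlier regret bounds, upper or lower, that quantify the effect of malicious agents when every honest agent is short-lived.

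The accumulation of small comparison errors is familiar from selection and streaming problems [1, 2]. Our remedy uses the isolation principle of [14], with the exponential perturbations of [11], inside successive elimination [7]. The closest use of shared randomness is in replicable bandits [6], particularly the replicable best-arm routine of [9]. There, each run tests all arms, whereas our agents test only a few.

The lower bound uses the simulation of honest agents by faulty ones [8], and the fact that a uniform permutation masks a fixed one, as in [12]. The resulting limit on what a lineage can retain is loosely analogous to Eigen's error threshold [5].

### 1.5 Organization

Sections 2 and 3 give the model and the algorithm. Sections 4 and 5 state the negative and positive results. Section 6 constructs the attack, and Section 7 concludes. The appendices complete the proofs.

## 2 Preliminaries

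**Communication network:** Agents are the vertices of a directed acyclic graph, and each is honest or malicious. An honest agent has at most $d$ in-neighbors, called its *elders*, who finish before it starts. It receives one message from each elder, makes $L$ pulls, sends a message to its out-neighbors, and leaves.

Messages belong to an arbitrary countable set that contains an empty message, and they are not signed. An agent sees its elders through numbered ports and does not know which ports lead to honest agents.

The *ancestors* of an honest agent $i$ are the agents that reach $i$ by a directed path of honest agents, including $i$ itself. We write $n(i)$ for their number.

**Multi-armed bandit:** There are $K\ge2$ arms. Pulls of arm $k$ give independent $[0,1]$-valued rewards from a fixed distribution with mean $\mu_k$. We set $\Delta_k=\max_{k'}\mu_{k'}-\mu_k$. Ties are allowed.

**Algorithms and adversaries:** An honest agent may use $K$, $d$, $L$, its arrival time, private randomness, and a random *seed* common to all agents. The network, ports, honest set, and bandit are fixed before the seed is drawn.

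One adversary chooses all malicious messages. It knows the instance, the algorithm, and the seed. It observes the past but not future randomness.

**Objective:** If honest agent $i$ pulls $I_1,\dots,I_L$, its regret is
$$R^{(i)}=\mathbb E\sum_{s=1}^L\Delta_{I_s},$$
where the expectation includes the seed. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants.

## 3 Algorithm

### 3.1 Key ideas

Decay is possible because an arm can be replaced by one that is nearly as good. We therefore remove near-ties. The seed consists of independent $\mathrm{Exp}(1)$ variables $\gamma_{j,k}$, and the *score* of arm $k$ at scale $j\ge1$ is
$$\theta_{j,k}=\mu_k+2^{-j}\gamma_{j,k}.$$

Let $k_j^\star$ be the arm with the highest score. Its expected gap is $O(2^{-j}\log K)$. With constant probability, its score also exceeds every other score by $\Omega(2^{-j})$. In that case the adversary has no close substitute to offer, and agents can relay $k_j^\star$ exactly. Several scales are run so that an unlucky seed at one scale is covered by a coarser one.

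### 3.2 Formal definition

For $0\le r\le j$, let $m_{j,r}=\lceil 512\cdot4^r\log(200K^24^{j-r})\rceil$.

> **Algorithm 1** (executed by each honest agent, with an integer input $S\ge1$)
>
> Set $B_0=1$. For phases $j=1,2,\dots$, until $L$ pulls have been made:
>
> 1. Activate $B_{j-1}$, the $j$-th arm in each elder's message (if there is one), and $S$ arms drawn independently and uniformly.
> 2. For rounds $r=0,\dots,j$:
>    - Pull each active arm $k$ exactly $m_{j,r}$ times. Let $\hat\theta_k$ be the average of these rewards plus $2^{-j}\gamma_{j,k}$.
>    - Pull any active arm until the round has lasted $(d+S+1)m_{j,r}$ steps.
>    - Deactivate each arm whose $\hat\theta_k$ is more than $2^{-r}/16$ below the largest.
> 3. Let $B_j$ be an arm with the largest $\hat\theta_k$ in round $j$.
>
> On leaving, send $(B_1,\dots,B_{j^\star})$, where $j^\star$ is the number of completed phases.

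The number $j^\star$ is the same for all honest agents and is $O(\log L)$.

## 4 Limits of any algorithm

### 4.1 Bad instance

The network is the *line* $\mathcal L_d$. Its honest agents are $1,2,\dots$, and the elders of agent $t$ are agent $t-1$ and $d-1$ malicious agents. Agent $1$ receives an empty message in place of the honest one. The long-run regret is
$$\bar R=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TR^{(t)}.$$

The bandit is a *staircase* with parameters $\varepsilon\in(0,1/4]$ and $J\in\mathbb N$. There are $K$ *slots*, each with a *level* in $\{0,\dots,J\}$. Level $0$ is nonempty, and level $J$ is called the *floor*. An *arrangement* is a bijection $w$ from slots to arms. An arm in a slot of level $\ell$ has Bernoulli rewards with mean
$$\tfrac12+\varepsilon(1-\ell/J).$$

### 4.2 Negative results

**Theorem 1.** *Let $d\ge2$, $K\ge d^{\,C}$, and $L\ge1$. For every algorithm, there are a staircase bandit, a port numbering of $\mathcal L_d$, and an adversary such that*
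$$\bar R\ge\min\left\{\frac L{32},\ c\sqrt{dL}\left(\frac{\log K}{\log(d\log K)}\right)^{3/2}\right\}.$$

**Remark 1.** The attack runs in cycles. All the regret we count is incurred in the second half of a cycle, which contains $\Omega(K^{1/3})$ agents and in which the adversary is silent. The proof is unchanged if these agents have no malicious elders at all. So the locality established for permanent agents in [19, Corollary 2] does not extend to short-lived ones.

**Definition 1.** An algorithm is *symmetric* if it uses no seed and the permutations of the arms act on messages, fixing the empty one, with the following property. Applying a permutation $\pi$ to the bandit and to an agent's incoming messages applies $\pi$ to the joint law of its pulls, rewards, and outgoing message.

For example, an algorithm built from random sticky sets as in [19], UCB with random tie-breaking, and label-blind rules for discarding advice is symmetric.

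**Theorem 2.** *Let $K\ge C$ and $L\ge1$. For every symmetric algorithm, there are a staircase bandit, a port numbering of $\mathcal L_2$, and an adversary such that*
$$\bar R\ge\min\{L/32,\ cK^{1/25}\sqrt L\}.$$

*Proof sketch.* We ignore factors of $\log(d\log K)$. The adversary hides the good arms from the top down. To hide an arm, it first makes it appear worse by about $\sqrt{d\log(K)/L}$. This goes unnoticed with probability $K^{-c}$, and the adversary can keep trying. The arm then sits in a much larger crowd, through which it can be moved to the floor. Finding it there takes much longer than the rest of the attack.

The need for larger crowds forces the levels to grow geometrically, which leaves room for about $\log K$ such drops. Multiplying the two quantities gives Theorem 1. Against a symmetric algorithm, no arrangement is better protected than any other. The levels can then have equal sizes, which gives Theorem 2. The full proofs are in Section 6 and Appendix A. ∎

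## 5 Regret of the proposed algorithm

### 5.1 Positive result

**Theorem 3.** *Run Algorithm 1 on any network, with any bandit and any adversary. Every honest agent $i$ with $n(i)\ge3K/S$ satisfies*
$$R^{(i)}\le C\sqrt{(d+S)L\log^3K}.$$

**Remark 2.** Taking $S=\lceil3K/n\rceil$ gives the factor $d+K/n$, the analogue of $d_{\rm mal}+K/n$ in [19]. The choice $S=1$ requires no estimate of $n$.

*Proof sketch.* With probability at least $3/4$, the arm $k_j^\star$ is well separated, some ancestor draws it, and it is relayed to $i$ without error. Otherwise $i$ falls back on $B_{j-1}$. The scales are independent, and each fallback doubles the error but has probability at most $1/4$. Hence $B_j$ has expected gap $O(2^{-j}\log K)$, and the bound follows by summing over phases. The full proof is in Appendix B. ∎

### 5.2 Special cases

Agent $t$ of the line has $t$ ancestors, so Theorems 1 and 3 give the following.

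**Corollary 1.** *Let $d\ge2$ and $K\ge d^{\,C}$. The minimax long-run regret on $\mathcal L_d$ is within a factor $O(\log^{3/2}(d\log K))$ of $\min\{L,\sqrt{dL\log^3K}\}$. For $0<\zeta<1/32$, the least lifetime $L^\star$ at which some algorithm guarantees $\bar R\le\zeta L$ satisfies*
$$\frac{c\,d\log^3K}{\zeta^2\log^3(d\log K)}\le L^\star\le\frac{C\,d\log^3K}{\zeta^2}.$$

Next, consider Example 2 on a fixed graph with maximum degree $\bar d\ge1$. Time is divided into epochs of $L$ steps, and messages are delivered between epochs. The malicious set changes between epochs according to an unknown fixed schedule. A restored node has arbitrary memory.

**Corollary 2.** *Suppose that whenever a node is honest in an epoch after the first, it or one of its neighbors was honest in the previous epoch. Then from epoch $3K$ onward, every honest node can achieve regret $O(\sqrt{\bar dL\log^3K})$ per epoch.*

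*Proof.* Treat each node in each epoch as an agent. Its elders are the same node and its neighbors in the previous epoch. Apply Theorem 3 with $d=\bar d+1$ and $S=1$. ∎

## 6 Forgetting despite verification

This section proves the proposition behind both lower bounds. Set $b=\lfloor\log_2K\rfloor$ and $\beta=L\varepsilon^2$.

**Definition 2.** Consider a staircase with $J\ge4b\beta$. A *plan* consists of integers $\Gamma\ge1$ and $V\ge N\ge2$, and a partition of the non-floor slots into blocks $Z_1,\dots,Z_M$. Each block $Z_q$ lies in one level $\ell_q$, and $\ell_1\le\dots\le\ell_M$. For every $q$, we require that

- each level $\ell$ with $\ell_q+\Gamma\le\ell<J$ has at least $N^2|Z_q|$ slots, and
- the floor has at least $(V+2)N^2|Z_q|$ slots.

Given a plan, define
$$G=4Jb,\qquad \kappa=12+\frac{24\lceil2\log_2N\rceil\beta\Gamma^2}{dJ^2},\qquad p=\tfrac12e^{-2\kappa-2},\qquad\delta=\frac{J^2}N+\frac{db}{N^2}.$$

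**Proposition 1.** *Suppose an even integer $D$ satisfies $D\ge128MG/p$ and $N^2V\ge200JMD$. Suppose also that either*

*(a) $M\delta\le1/16$, or*

*(b) $d=2$, the algorithm is symmetric, and $\delta\le1/2$.*

*Then some arrangement, port numbering, and adversary give $\bar R\ge\varepsilon L/8$.*

The proof has four steps. We show how to merge several possible histories into one message law, and then design moves that carry a block to the floor. Together these give an attempt that succeeds with probability $p$. Finally, we repeat attempts until every block is hidden.

Throughout, we condition on the seed and construct an adversary for that seed. We choose the honest port of each agent independently and uniformly, and the adversary fills the other ports in random order. Each agent therefore sees its $d$ messages in uniformly random order.

We will compare processes that differ only in their Bernoulli means, which lie in $[1/2,3/4]$ and may depend on the past. The chain rule for relative entropy (see [13, Chapter 15]) and the bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ give
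$$\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)\le6\,\mathbb E_{\mathsf Q}\sum_{\text{pulls}}(\text{difference between the two means of the pulled arm})^2.\tag{1}$$
This also holds when both processes are stopped by the same rule.

### 6.1 Merging histories

**Lemma 1.** *Fix $t$, a mean vector $\phi$, message laws $\nu_1,\dots,\nu_A$, and disjoint, possibly empty, arm sets $Y_1,\dots,Y_A$. Let $h=\lceil\log_2A\rceil$. There are a law $\nu$ and a set of at most $dh/4$ exceptional labels such that the following holds for every other label $a\in[A]$.*

*Suppose agent $t$ sends a message with law $\nu_a$, and agents $t+1,\dots,t+h$ face the means $\phi$. By sending independent messages from suitable fixed laws, the adversary can ensure that*

- *the message of agent $t+h$ has law $\nu$, and*
- *these $h$ agents pull arms in $Y_a$ at most $4hL/d$ times in expectation.*

*No label is exceptional if $d=2$ or if all the sets $Y_a$ are empty.*

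*Proof.* An *object* is a message law together with a set of labels. We start with the objects $(\nu_a,\{a\})$ and perform one round for each of the $h$ agents.

To *merge* up to $d$ objects, draw one message independently from each, pad with empty messages, and run the current agent with means $\phi$. Call a label $a$ *heavy* if the agent pulls $Y_a$ more than $4L/d$ times in expectation. Fewer than $d/4$ labels are heavy. Create a new object whose law is that of the outgoing message, and transfer to it all non-heavy labels of the merged objects.

In a round, as long as more than $d$ old objects still hold labels, merge the first $d$ of them. Each such merge empties more than $3d/4$ objects, and hence at least two. Then merge the remaining nonempty old objects and declare any labels left in them exceptional.

A round turns $z$ nonempty objects into at most $\lceil z/2\rceil$, and it creates fewer than $d/4$ exceptional labels. After $h$ rounds at most one nonempty object remains. Let $\nu$ be its law, or any law if none remains.

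Now follow a non-exceptional label $a$ through the merges that transferred it. In each round, the honest message supplies the draw from the object holding $a$, and the adversary supplies the other draws. Since the messages arrive in random order, the agent's input has exactly the law used in that merge. Both conclusions follow by induction.

If $d=2$ or all the sets $Y_a$ are empty, no label is ever heavy. ∎

### 6.2 Moving a block to the floor

For $0\le q\le M$, let $\mu^q(w)$ be the mean vector of arrangement $w$ when the slots in $Z_1,\dots,Z_q$ are given the floor mean. It depends only on the restriction of $w$ to $Z_{q+1}\cup\dots\cup Z_M$.

Fix $q\ge1$ and let $\ell^+=\min\{\ell_q+\Gamma,J\}$. A *grid* is an $N\times N$ array of disjoint cells, each an ordered set of $|Z_q|$ slots. By Definition 2, we can fix the following disjoint grids:

- one grid in each level $\ell^+,\dots,J$, numbered by its level;
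- another grid in the floor, numbered $J+1$;
- $V$ *spare* grids in the floor.

Given an arrangement $w$, we call $w(Z_q)$ the *target*. Given also a *secret* $\xi=(x,y,u)\in[N]^2\times[V]$, perform the following moves. Each rearranges the contents of slots and is determined by its *label*.

1. Swap $Z_q$ with cell $(x,y)$ of grid $\ell^+$. The label is $(x,y)$.
2. For $\ell=\ell^+,\dots,J$, make one move. If $\ell$ is even, swap row $x$ between grids $\ell$ and $\ell+1$, with label $x$. If $\ell$ is odd, swap column $y$ between them, with label $y$.
3. Swap all of grid $J+1$ with spare grid $u$. The label is $u$.
4. As a single move, undo the swaps of items 1 and 2 in reverse order. The label is $(x,y)$.

There are $f\le J+3$ moves, and each has at most $\max\{N^2,V\}\le2^b$ possible labels. Write $a_k$ for the label of move $k$ and $w_k$ for the arrangement after it. Set $w'=w_f$.

We also define the *apparent means* $\phi_k(v)$ of an arrangement $v$. For $k<f$, they equal $\mu^{q-1}(v)$, except that the slots in $Z_q$ are treated as having level $\ell^+$. For the last move, $\phi_f(v)=\mu^q(v)$.

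**Lemma 2.** *The moves have the following properties.*

*(i) The arrangements $w'$ and $w$ agree on $Z_{q+1}\cup\dots\cup Z_M$.*

*(ii) Off the target, $\phi_k(w_k)$ and $\mu^{q-1}(w)$ differ by at most $\varepsilon/J$. On the target, they differ by at most $\Gamma\varepsilon/J$ if $k=1$, and by at most $\varepsilon$ otherwise.*

*(iii) Let $(w,\xi)$ be uniform. Then each pair $(w_k,\xi)$ is uniform. For $k\ge2$, given $(w_k,a_k)$, the target is uniform over at least $N$ disjoint sets. Given $w'$ alone, it is uniform over $N^2V$ disjoint sets.*

*Proof.* In item 2, the target stays in cell $(x,y)$ and descends one grid per move. An arm that moves up is not touched again in item 2. An arm that moves down with a row moves again only if it is also in column $y$, and likewise with rows and columns exchanged. So in item 2, each non-target arm moves at most once.

The non-target arms moved in item 1 keep their apparent level, and item 3 takes place within the floor. This proves (ii) for $k<f$.

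After item 2, grid $J+1$ contains only the target and arms that started in floor slots. Items 1, 2, and 4 do not touch the spare grids. The net effect of all the moves is therefore to swap spare grid $u$ with a set consisting of $Z_q$ and some floor slots. This proves (i). It also gives $\phi_f(w')=\mu^q(w)$, which proves (ii) for $k=f$.

For fixed $\xi$, the map $w\mapsto w_k$ is a bijection, so $(w_k,\xi)$ is uniform. After a move in item 2, the target occupies cell $(x,y)$ of a known grid, and the label reveals only one coordinate. After item 3 or 4, it occupies cell $(x,y)$ of spare grid $u$, and the label reveals only $u$ or only $(x,y)$. This proves (iii). ∎

### 6.3 One attempt

**Lemma 3.** *Fix $t$, $q$, and a message law $\nu^w$ for every arrangement $w$. There are laws $\tilde\nu^v$, indexed by arrangements, and a set of good pairs $(w,\xi)$ of density at least $1-\delta$, with the following property.*

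*For each good pair, the adversary has a strategy against the next $G_q$ agents, where $G_q\le G$ depends only on $q$, and a randomized rule for declaring success. If agent $t$'s message has law $\nu^w$ and the means are $\mu^{q-1}(w)$, then*
$$\mathbb P(\text{success})=p,\qquad\mathbb P(\text{success, and the last message is }z)\le2p\,\tilde\nu^{w'}(z)\quad\text{for all }z.\tag{2}$$

*Suppose in addition that $d=2$, the algorithm is symmetric, and $\nu^{\pi\circ w}=\pi\nu^w$ for all $\pi$ and $w$. Then the construction commutes with relabeling the arms, and goodness depends only on $\xi$.*

*Proof.* **The strategy.** Put $\nu_0^v=\nu^v$. For each move $k$ and arrangement $v$, every label $a$ determines a unique arrangement $v_a$ that the move takes to $v$. Apply Lemma 1 to the laws $(\nu_{k-1}^{v_a})_a$, with means $\phi_k(v)$ and the next unused agents. Call the resulting law $\nu_k^v$.

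For $k=1$, take $Y_a$ to be the arms that $v$ places in cell $a$ of grid $\ell^+$. For $k\ge2$, take all the sets $Y_a$ empty. In total this uses $G_q\le(J+3)b\le G$ agents. Set $\tilde\nu^v=\nu_f^v$.

Suppose that $a_1$ is not exceptional for $w_1$. During move $k$, the adversary plays the strategy of Lemma 1 for arrangement $w_k$ and label $a_k$. Start from a message with law $\nu^w$, and consider two laws of the resulting transcript of messages, pulls, and rewards:

- under $\mathsf P$, the means are $\mu^{q-1}(w)$ throughout;
- under $\mathsf Q$, the means are $\phi_k(w_k)$ during move $k$.

By induction, under $\mathsf Q$ the message after move $k$ has law $\nu_k^{w_k}$. Moreover, the expected pull counts during move $k$ depend only on $(w_k,a_k)$.

**Good pairs.** For $k\ge2$, these counts are defined for every $(w_k,a_k)$, since no label is exceptional. Let $X(w,\xi)$ be their sum over the target arms and the moves $k\ge2$. Lemma 2(iii) gives $\mathbb EX\le GL/N$ for a uniform pair.

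Call $(w,\xi)$ good if $a_1$ is not exceptional and $\varepsilon^2X\le1$. The first condition fails with probability at most $db/N^2$. By Markov's inequality, the second fails with probability at most $G\beta/N\le J^2/N$. So the good pairs have density at least $1-\delta$.

**Declaring success.** For a good pair, (1), Lemma 1, and Lemma 2(ii) give
$$\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)\le6\left[\frac{\Gamma^2\varepsilon^2}{J^2}\cdot\frac{4\lceil2\log_2N\rceil L}d+\frac{GL\varepsilon^2}{J^2}+\varepsilon^2X\right]\le\kappa,$$
where we used $G\beta\le J^2$.

Since $(\log z)^+\le z$, the negative part of $\log(\mathsf Q/\mathsf P)$ has $\mathsf Q$-mean at most $1$. Its positive part therefore has mean at most $\kappa+1$. By Markov's inequality, the set
$$\mathcal E=\{\omega:\mathsf P(\omega)\ge2p\,\mathsf Q(\omega)>0\}$$
has $\mathsf Q(\mathcal E)\ge1/2$.

On seeing a transcript $\omega\in\mathcal E$, the adversary declares success with probability
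$$\frac{p\,\mathsf Q(\omega)}{\mathsf Q(\mathcal E)\,\mathsf P(\omega)}\le1.$$
On other transcripts it does not. The probability of seeing $\omega$ and succeeding is then $p\,\mathsf Q(\omega\mid\mathcal E)\le2p\,\mathsf Q(\omega)$, which proves (2).

**The symmetric case.** When $d=2$, the pairings in Lemma 1 depend only on the labels. Under the additional hypotheses, replacing $w$ by $\pi\circ w$ therefore applies $\pi$ to every law constructed above and leaves $X$ unchanged. Any two arrangements are related in this way. ∎

### 6.4 Hiding every block

*Proof of Proposition 1.* Draw the true arrangement $w^\circ$ uniformly, and divide the honest agents into cycles of $D$ consecutive agents. We show that every cycle has expected total regret at least $\varepsilon LD/8$.

**The adversary.** At the start of a cycle, the adversary sets its state to $(q,w)=(1,w^\circ)$. While $q\le M$ and at least $G$ agents remain in the first half of the cycle, it draws a fresh uniform secret $\xi$ and makes an *attempt* on the next $G_q$ agents. To *advance* means to replace $(q,w)$ by $(q+1,w')$.

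- If $(w,\xi)$ is good, it follows Lemma 3 and advances on success.
- Otherwise it sends empty messages. In case (a), it then declares a *fault* with probability $p$, and advances if it does so. In case (b), it does not advance.

After this loop, it sends empty messages for the rest of the cycle.

It remains to specify the laws $\nu^w$ given to Lemma 3. Define the *ideal process* to agree with the real one before this cycle and to use the means $\mu^{q-1}(w)$ during it, where $(q,w)$ is the current state. By Lemma 2(i), these differ from the true means only on $w^\circ(Z_1\cup\dots\cup Z_{q-1})$.

Let $\mathcal A_{t,q}$ be the event that an attempt on block $q$ starts just after agent $t$. For that attempt, let $\nu^w$ be the law of agent $t$'s message in the ideal process, conditioned on $\mathcal A_{t,q}$ and on the current arrangement being $w$. This law depends only on earlier attempts, so the definition is a recursion in $t$. The adversary uses the resulting strategy in both processes.

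In case (b), induction over attempts and cycles shows that both processes are invariant under relabeling the arms. Hence the last part of Lemma 3 always applies.

**The ideal attack finishes.** Given $\mathcal A_{t,q}$ and $(w,\xi)$, the probability of advancing is $p$ in case (a). In case (b), it is $p$ if $\xi$ is good and $0$ otherwise. In neither case does it depend on $w$. Since $w\mapsto w'$ is a bijection for each $\xi$, induction shows that $w$ is uniform given $\mathcal A_{t,q}$.

Each attempt advances with probability at least $p/2$, and the adversary advances past a block at most once. Therefore
$$\sum_t\mathbb P(\mathcal A_{t,q})\le2/p.\tag{3}$$
In case (a), this sum is at most $1/p$, and each attempt produces a fault with probability at most $\delta p$. So a fault occurs with probability at most $M\delta\le1/16$. In case (b) there are no faults.

By (3), the attempts use at most $2MG/p\le D/64$ agents in expectation. If the loop ends with $q\le M$, they have used more than $D/2-G\ge D/4$ agents. This has probability at most $1/16$.

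**Hidden arms are rarely pulled.** Let $W$ count the pulls in this cycle of arms that were the target of an earlier successful attempt in the cycle.

Consider an attempt on the event $\mathcal A_{t,q}$. If it succeeds, the future of the ideal process depends only on $w'$ and the last message $z$. Let $\psi_k(w',z)$ be the expected number of later pulls of arm $k$ in the cycle, so that $\sum_k\psi_k\le LD$. By (2) and Lemma 2(iii), the conditional expected contribution of this attempt to $W$ is at most
$$2p\;\mathbb E_{w,\xi}\sum_z\tilde\nu^{w'}(z)\sum_{k\in w(Z_q)}\psi_k(w',z)\le\frac{2pLD}{N^2V}.$$
Summing with (3) gives
$$\mathbb EW\le\frac{4MLD}{N^2V}\le\frac L{50J}.\tag{4}$$
In particular, $\mathbb P(W>LD/4)\le1/16$.

Let $\mathcal F$ be the event that there is no fault, the loop reaches $q=M+1$, and $W\le LD/4$. We have shown that $\mathcal F$ has ideal probability at least $13/16$.

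**Returning to the real process.** Stop both processes at the first fault or at the end of the cycle. Until then, their means differ only on pulls counted by $W$, and by at most $\varepsilon$. By (1) and (4), the relative entropy of the stopped ideal process with respect to the stopped real one is at most
$$6\varepsilon^2\,\mathbb EW\le\frac{6\beta}{50J}\le\frac18.$$
By Pinsker's inequality, their total variation distance is at most $1/4$. The stopped process determines $\mathcal F$, so $\mathcal F$ has real probability at least $1/2$.

On $\mathcal F$, every non-floor arm is hidden by the middle of the cycle. At least $LD/4$ of the remaining $LD/2$ pulls therefore have gap $\varepsilon$. The expected regret of the cycle is at least $\varepsilon LD/8$.

This holds for every seed and every cycle, on average over $w^\circ$ and the ports. Average over the seed. Since each agent's regret is at most $L$, the reverse Fatou lemma gives $\mathbb E\bar R\ge\varepsilon L/8$, where the expectation is over $w^\circ$ and the ports. Some fixed choice of them attains this bound. ∎

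## 7 Conclusion

Short-lived agents can retain nearly optimal arms indefinitely, even if most of their advice is malicious. The cost grows as $\log^{3/2}K$, and this exponent cannot be improved.

Three questions remain open. The first is to close the factor $\log^{3/2}(d\log K)$. The second concerns seedless algorithms that use arm labels asymmetrically, to which Theorem 1 applies but Theorem 2 does not. The third is how much can be gained from signed messages or from many honest elders, since our lower bounds concern the unsigned line.

## References

[1] M. Ajtai, V. Feldman, A. Hassidim, and J. Nelson. Sorting and selection with imprecise comparisons. *ICALP*, 2009.

[2] S. Assadi and C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. *STOC*, 2020.

[3] B. Awerbuch and R. Kleinberg. Competitive collaborative learning. *J. Comput. System Sci.*, 2008.

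[4] R. Chawla, A. Sankararaman, A. Ganesh, and S. Shakkottai. The gossiping insert-eliminate algorithm for multi-agent bandits. *AISTATS*, 2020.

[5] M. Eigen. Selforganization of matter and the evolution of biological macromolecules. *Naturwissenschaften*, 1971.

[6] H. Esfandiari et al. Replicable bandits. arXiv:2210.01898.

[7] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[8] M. Fischer, N. Lynch, and M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing*, 1986.

[9] M. Hopkins, S. Liu, C. Ye, and Y. Yoshida. From generative to episodic: sample-efficient replicable reinforcement learning. arXiv:2507.11926.

[10] M. Jackson, S. Malladi, and D. McAdams. Learning through the grapevine: the impact of noise and the breadth and depth of social networks. arXiv:1812.03354.

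[11] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. System Sci.*, 2005.

[12] J. Kilian. Founding cryptography on oblivious transfer. *STOC*, 1988.

[13] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[14] K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

[15] C. Newton, A. Ganesh, and H. Reeve. Asymptotic optimality for decentralised bandits. arXiv:2109.09427.

[16] R. Ostrovsky and M. Yung. How to withstand mobile virus attacks. *PODC*, 1991.

[17] A. Sankararaman, A. Ganesh, and S. Shakkottai. Social learning in multi agent multi armed bandits. *POMACS*, 2019.

[18] D. Vial, S. Shakkottai, and R. Srikant. Robust multi-agent multi-armed bandits. *MobiHoc*, 2021. arXiv:2007.03812.

[19] D. Vial, S. Shakkottai, and R. Srikant. Robust multi-agent bandits over undirected graphs. *POMACS*, 2022. arXiv:2203.00076.

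[20] M. Xu. Bandit learning in general open multi-agent systems. arXiv:2605.06202.

[21] J. Zhu, A. Koppel, A. Velasquez, and J. Liu. Byzantine-resilient decentralized multi-armed bandits. *TMLR*, 2024. arXiv:2310.07320.

## A Proofs from Section 4

In both proofs we choose $\beta\le L/16$ and set $\varepsilon=\sqrt{\beta/L}\le1/4$. Proposition 1 then gives $\bar R\ge\sqrt{\beta L}/8$.

### A.1 Proof of Theorem 1

Let $U=4db^5$, $\rho=\lceil\log_2U\rceil$, and $H=\lfloor b/(40\rho)\rfloor$. If $K\ge d^{\,C}$ with $C$ large enough, then $H\ge1$ and $b$ exceeds any prescribed constant. In particular, $U\le2^{b/40}$ and $H\ge b/(80\rho)$. Set
$$\Gamma=4db^4,\quad J=H\Gamma,\quad N=U^4,\quad V=\lceil2^{b/2}\rceil,\quad D=2\lceil2^{b/3}\rceil,\quad\beta=\min\left\{\frac L{16},\frac{dbH^2}{10^4\rho}\right\}.$$
Then $4b\beta\le\Gamma\le J\le U$ and $V\ge N$.

Give each level $\ell<J$ exactly $N^{2\lfloor\ell/\Gamma\rfloor}$ slots, and put the remaining slots in the floor. Make each non-floor level one block, so that $M=J$. The first requirement of Definition 2 is immediate.

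The non-floor levels use at most $JN^{2H-2}\le N^{2H}$ slots, and the floor needs at most $(V+2)N^{2H}$. Since $N^{2H}\le2^{8\rho H}\le2^{b/5}$, the total is at most $2^b\le K$. So this is a plan.

Next, $\lceil2\log_2N\rceil\le8\rho$, and hence
$$\kappa\le12+\frac{192\rho\beta}{dH^2}\le12+\frac b{50}.$$
Thus $1/p\le2^{b/10}$ for large $b$. Using $G\le U^2$, we obtain
$$\frac{128MG}p\le128\cdot2^{3b/40+b/10}\le D,\qquad 200JMD\le200U^2D\le N^2V,\qquad M\delta\le\frac2U\le\frac1{16}.$$

Proposition 1(a) therefore applies. The theorem follows from $H\ge b/(80\rho)$ and $\rho=O(\log(d\log K))$. ∎

### A.2 Proof of Theorem 2

Let $J=\lfloor c_1(K/b)^{1/12}\rfloor$ for a small absolute constant $c_1$, and take $K$ large enough that $J\ge b$. Set
$$\Gamma=1,\qquad N=4J^2,\qquad\beta=\min\{L/16,\ J/(4b)\}.$$
Give each non-floor level $N^2$ slots, and make each of these slots its own block. Then $M=JN^2=16J^5$.

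With $d=2$, we have $\delta\le1/2$ and $\kappa\le12+12b\beta/J^2\le15$. So $1/p$ is bounded by an absolute constant. Set
$$D=2\lceil64MG/p\rceil=O(J^6b),\qquad V=200J^2D=O(J^8b).$$
Then $D\ge128MG/p$ and $N^2V=200JMD$. The plan needs $(J+V+2)N^2=O(J^{12}b)$ slots, which is at most $K$ if $c_1$ is small enough.

Proposition 1(b) applies, and $\sqrt{J/(4b)}\ge cK^{1/25}$. ∎

## B Proof of Theorem 3

For every honest agent, phase $j$, round $r$, and arm $k$, draw in advance the $m_{j,r}$ rewards that the agent would use to estimate that arm. The adversary does not see future rewards, so this does not change the law of the process.

Call a round *accurate* if all $K$ of its sample averages are within $2^{-r}/32$ of their means. By Hoeffding's inequality and a union bound,
$$\mathbb P(\text{round }r\text{ of phase }j\text{ is inaccurate})\le\frac{4^{r-j}}{100K}.\tag{5}$$

The *phase-$j$ randomness* consists of $(\gamma_{j,k})_k$ together with the pre-drawn rewards and uniform arm draws of all honest agents for phase $j$. It is independent across $j$.

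**Lemma 4.** *With probability at least $15/16$, the score of $k_j^\star$ exceeds every other score at scale $j$ by more than $2^{-j}/16$.*

*Proof.* Fix $k$ and condition on the other perturbations. For some real $z$, arm $k$ has the highest score when $\gamma_{j,k}>z$, and it has the stated margin when $\gamma_{j,k}>z+1/16$. For every real $z$,
$$\mathbb P(\gamma_{j,k}>z+1/16)\ge e^{-1/16}\,\mathbb P(\gamma_{j,k}>z).$$
Take expectations and sum over $k$. ∎

**Lemma 5.** *For each $j\le j^\star$, there is an event $\mathcal D_j$, determined by the phase-$j$ randomness, on which agent $i$ activates $k_j^\star$ in phase $j$. It has probability at least $3/4$.*

*Proof.* Let $\mathcal I$ consist of the $\lceil3K/S\rceil\le3K$ ancestors closest to $i$ along honest paths. Each of them has a path to $i$ within $\mathcal I$. Let $\mathcal D_j$ be the event that

- the margin in Lemma 4 holds,
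- some agent in $\mathcal I$ draws $k_j^\star$ in phase $j$, and
- every round of phase $j$ is accurate for every agent in $\mathcal I$.

By Lemma 4 and (5), its complement has probability at most $1/16+e^{-3}+1/25<1/4$.

On $\mathcal D_j$, any agent in $\mathcal I$ that activates $k_j^\star$ gives it the strictly largest estimated score in every round. That agent sets $B_j=k_j^\star$, so its honest out-neighbors also activate this arm. Induction along a path to $i$ completes the proof. ∎

From now on, all quantities refer to agent $i$. Let $\mathcal C_j$ be the set it activates at the start of phase $j$, and define
$$\gamma_j^\star=\max_k\gamma_{j,k},\qquad F_j=\sum_{r=0}^j2^{-r}\,\mathbf 1(\text{round }r\text{ of phase }j\text{ is inaccurate}).$$
Then $\mathbb E\gamma_j^\star\le1+\log K$, and (5) gives $\mathbb EF_j\le2^{-j}$.

**Lemma 6.** *Every arm $k$ pulled in round $r$ of phase $j$ satisfies*
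$$\Delta_k\le\min_{k'\in\mathcal C_j}\Delta_{k'}+2^{-r}+F_j+2^{-j}\gamma_j^\star.$$

*Proof.* Let $r'$ be the first inaccurate round before $r$, or $r'=r$ if there is none. Then $2^{-r'}\le2^{-r}+F_j$. If $r'=0$, the claim follows from $\Delta_k\le1$.

Otherwise, rounds $0,\dots,r'-1$ are accurate, so the arm with the highest score in $\mathcal C_j$ survives them. Arm $k$ also survives round $r'-1$. Hence
$$\theta_{j,k}\ge\max_{k'\in\mathcal C_j}\theta_{j,k'}-2^{-(r'-1)}/8\ge\max_{k'\in\mathcal C_j}\mu_{k'}-2^{-r'}.$$
Finally, $\mu_k\ge\theta_{j,k}-2^{-j}\gamma_j^\star$. ∎

We now bound the gaps of the arms $B_j$. Put $Y_j=2^{-j}(1+2\gamma_j^\star)+F_j$ and $\lambda=4+2\log K$, so that $\mathbb EY_j\le\lambda2^{-j}$. Define
$$E_0=1,\qquad E_j=Y_j+\mathbf 1(\mathcal D_j^c)\,E_{j-1}\quad(1\le j\le j^\star).$$

The set $\mathcal C_j$ always contains $B_{j-1}$. On $\mathcal D_j$ it also contains $k_j^\star$, whose gap is at most $2^{-j}\gamma_j^\star$. Since $B_j$ is pulled in round $j$, Lemma 6 and induction give $\Delta_{B_j}\le E_j$, whatever the adversary does.

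The variable $E_{j-1}$ depends only on the randomness of earlier phases, so it is independent of $\mathcal D_j$. Therefore $\mathbb EE_j\le\lambda2^{-j}+\frac14\mathbb EE_{j-1}$, and induction gives
$$\mathbb EE_j\le2\lambda2^{-j}.$$

Let $A=d+S+1$. By Lemma 6, each pull in round $r$ of a phase $j\le j^\star+1$ has gap at most $E_{j-1}+Y_j+2^{-r}$. Also,
$$\sum_{r=0}^jm_{j,r}=\Theta(4^j\log K),\qquad\sum_{r=0}^j2^{-r}m_{j,r}=O(2^j\log K).$$
The expected regret in phase $j$ is thus $O(A2^j\log^2K)$. Summing over phases gives
$$R^{(i)}=O(A2^{j^\star}\log^2K).$$

If $j^\star\ge1$, then phase $j^\star$ fits within $L$ pulls, so $A4^{j^\star}\log K=O(L)$ and $R^{(i)}=O(\sqrt{AL\log^3K})$. If $j^\star=0$, then $L=O(A\log K)$, and $R^{(i)}\le L=O(\sqrt{AL\log K})$. ∎
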